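# Sharp Learning-Rate Thresholds for Gradient Flow and SGD Under the Unhinged Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the unhinged loss, the features and prototypes of the layer-peeled model are known to converge in direction to a collapsed configuration determined by the initialization. This was proved for gradient flow with equal class sizes and proportional learning rates. In this paper, we determine exactly which schedules produce such a limit. For gradient flow, we allow arbitrary class sizes, two weight decays and two unrelated schedules, and obtain a necessary and sufficient condition together with the exact order of the error. For mini-batch stochastic gradient descent (SGD) with $C\ge3$ balanced classes and non-summable steps, we prove that the collapsed limit exists if and only if the steps are square summable. For polynomially decaying steps beyond this threshold, features and prototypes degenerate to rank one, and the training accuracy equals $2/C$ for almost all of training. We identify the exact exponents of this degeneration. Rank-one degeneration also occurs for every sufficiently small constant step.

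## 1 Introduction

The representation learned by a neural network depends on the optimizer as well as on the loss. This dependence is hard to analyze in a full network, so much of the theory uses the layer-peeled model, in which the last-layer features are free variables (Fang et al., 2021; Mixon et al., 2022).

One line of work uses this model to explain neural collapse (Papyan et al., 2020). For the mean squared error (MSE), the dynamics have been studied near the origin (Mixon et al., 2022), along the central path (Han et al., 2022), and under step imbalance (Zhao and Thrampoulidis, 2026). For cross-entropy (CE), Garrod et al. (2025) treat a Hadamard initialization, and Zhao et al. (2026) show that SGD with weight decay centers the prototypes.

The closest work is by Zhou et al. (2023), who observed that the unhinged loss makes the dynamics linear. Their main theorem solves the gradient flow from any initialization and yields exponential convergence in direction. It requires *proportional schedules, equal class sizes and exact gradients*.

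Another line of work concerns gradient noise. Ziyin et al. (2023) model SGD near a saddle by a product of random matrices and read off stability from the top Lyapunov exponent. Chen et al. (2023) show that noise can attract SGD to simpler subnetworks. Varre et al. (2024) prove rank deficiency in a label-noise diffusion for linear networks. These works do not determine the schedules under which SGD preserves the limit geometry of gradient flow.

| Reference | Loss | Algorithm and setting | Result |
|---|---|---|---|
| Mixon et al. (2022); Han et al. (2022) | MSE | Flow, linearized or on the central path | Intermediate dynamics |
| Garrod et al. (2025) | CE | Flow, Hadamard initialization | Convergence |
| Zhou et al. (2023) | Unhinged | Flow, proportional schedules, balanced classes | Sufficient condition, upper bound on the error |
| This paper | Unhinged | Flow, **any schedules and class sizes** | Necessary and sufficient condition, exact order of the error |
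| This paper | Unhinged | **Mini-batch SGD**, balanced classes | Necessary and sufficient condition, exact collapse exponents |

*Table 1: Analyses of the dynamics of last-layer features and prototypes.*

Our contributions are the following.

- We remove the proportionality and balance assumptions from the theorem of Zhou et al. (2023), characterize the admissible schedules, and show that their rate is tight (Theorem 1).
- We extend the convergence theorem to SGD and prove that square summability is the exact threshold (Theorem 3).
- Beyond the threshold, we find the exponent of each leading singular value and show that the classifier separates only two classes (Theorems 4 and 5).

## 2 The Unhinged Loss

Consider $n$ examples with labels $y_j\in[C]$, where $C\ge2$ and every class is nonempty. The features are the columns of $H\in\mathbb R^{p\times n}$, the prototypes are the columns of $W\in\mathbb R^{p\times C}$, and $Y\in\{0,1\}^{C\times n}$ is the label matrix. For $\gamma>0$, the multiclass unhinged loss (van Rooyen et al., 2015; Zhou et al., 2023) is
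$$L_\gamma(h,y)=-w_y^\top h+\gamma\sum_{c\ne y}w_c^\top h .$$
Biases do not affect the dynamics of $(H,W)$, so we omit them and predict by $\arg\max_c w_c^\top h$. The average loss is $-\operatorname{Tr}(M^\top W^\top H)$, where
$$M=\frac1n\sum_jm_{y_j}e_j^\top,\qquad m_c=(1+\gamma)e_c-\gamma\mathbf 1 .$$
We have
$$\langle m_c,m_{c'}\rangle=(1+\gamma)^2\delta_{cc'}-\rho,\qquad \rho=\gamma\,(2-(C-2)\gamma).\tag{1}$$
We assume $\rho\ne0$ throughout. The convergence results of Zhou et al. (2023) assume $\rho>0$.

Let $\sigma_1>\dots>\sigma_q$ be the distinct positive singular values of $M$, and set $\sigma_2=0$ if $q=1$. Group the singular value decomposition as $M=\sum_i\sigma_iU_i$, with partial isometries $U_i$. Define the orthogonal projections
$$P_i=U_iU_i^\top,\quad Q_i=U_i^\top U_i,\quad P_0=I-\sum_{i\ge1}P_i,\quad Q_0=I-\sum_{i\ge1}Q_i .$$
If $P_1=I$, then $\sum_jm_{y_j}m_{y_j}^\top$ is a scalar matrix, which forces the $C$ vectors $m_c$ to be orthogonal. Since $\rho\neq0$, we have $P_1\ne I$ and hence $Q_1\ne I$.

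We write $\|\cdot\|$ for the Frobenius norm, $\hat X=X/\|X\|$, and $\mathrm{sv}_k(X)$ for the $k$-th largest singular value. "Almost every initialization" refers to Lebesgue measure.

## 3 Main Theoretical Results

We first treat gradient flow and then SGD. **The proofs are in Appendix B.**

### 3.1 The Arbitrary-Schedule Case

Let $\eta_1,\eta_2\ge0$ be locally integrable, let $\zeta_i(t)=\int_0^t\eta_i$, and let $\lambda_1,\lambda_2\ge0$. The gradient flow is
$$H'=\eta_1(t)\,(WM-\lambda_1H),\qquad W'=\eta_2(t)\,(HM^\top-\lambda_2W).\tag{2}$$
Define the effective rates $a_1=\eta_1e^{\lambda_1\zeta_1-\lambda_2\zeta_2}$ and $a_2=\eta_2e^{\lambda_2\zeta_2-\lambda_1\zeta_1}$. For a word in the letters $1,2$, put
$$J_{i_1\cdots i_k}(t',t)=\int_{t'<u_1<\dots<u_k<t}a_{i_1}(u_1)\cdots a_{i_k}(u_k)\,du,\qquad J_\emptyset=1,$$
and let
$$\Phi^\sigma=\sum_{k\ge0}\sigma^{2k}\begin{pmatrix}J_{(21)^k}&\sigma J_{(12)^k1}\\ \sigma J_{2(12)^k}&J_{(12)^k}\end{pmatrix}.\tag{3}$$
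The interval is $(0,t)$ unless stated otherwise.

Progress is measured by a counting clock. Set $t_0=0$, and let $t_{k+1}$ be the first $t$ with
$$\sigma_1^2\min\{J_{12}(t_k,t),J_{21}(t_k,t)\}=1,$$
or $\infty$ if there is none. Let $\mathcal N(t)=\max\{k:t_k\le t\}$.

**Theorem 1 (Dynamics and Convergence under Arbitrary Schedules).** *The solution of (2) is*
$$\begin{aligned}e^{\lambda_1\zeta_1}H(t)&=H_0Q_0+\sum_{i\ge1}\big(\Phi_{11}^{\sigma_i}H_0Q_i+\Phi_{12}^{\sigma_i}W_0U_i\big),\\ e^{\lambda_2\zeta_2}W(t)&=W_0P_0+\sum_{i\ge1}\big(\Phi_{21}^{\sigma_i}H_0U_i^\top+\Phi_{22}^{\sigma_i}W_0P_i\big).\end{aligned}\tag{4}$$
*Its limit is governed by the condition*
$$J_{12}(0,\infty)=J_{21}(0,\infty)=\infty.\tag{D}$$

*(i) If (D) holds, then $\mathcal N(t)\to\infty$ and $r=\lim_t\Phi_{12}^{\sigma_1}/\Phi_{11}^{\sigma_1}$ exists in $(0,\infty)$. Put $W_*=H_0U_1^\top+rW_0P_1$ and $H_*=W_*U_1$. Whenever $W_*\ne0$,*
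$$\|\hat H(t)-\hat H_*\|=O\!\left(\Phi_{11}^{\sigma_2}/\Phi_{11}^{\sigma_1}\right),\qquad\|\hat W(t)-\hat W_*\|=O\!\left(\Phi_{22}^{\sigma_2}/\Phi_{22}^{\sigma_1}\right).$$
*For almost every initialization, $O$ can be replaced by $\Theta$. Moreover, with $\theta=\sigma_2/\sigma_1$ and $i=1,2$,*
$$\left(\frac{\theta^2}{e}\right)^{\mathcal N(t)+1}\le\frac{\Phi_{ii}^{\sigma_2}}{\Phi_{ii}^{\sigma_1}}\le\left(\frac{1+\theta^2}{2}\right)^{\mathcal N(t)}.\tag{5}$$

*(ii) If (D) fails, then for almost every initialization at least one of $\hat H(t)(I-Q_1)$ and $\hat W(t)(I-P_1)$ has a nonzero limit.*

**Remark.** Condition (D) holds whenever $\zeta_1,\zeta_2\to\infty$, for all weight decays. Indeed,
$$J_{12}(0,\infty)\ge\int_0^\infty\eta_2(t)\int_0^{\zeta_1(t)}e^{-\lambda_1x}\,dx\,dt,$$
and symmetrically for $J_{21}$. This covers the unconstrained and regularized cases of Zhou et al. (2023, Sections 3.1–3.2).

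If $\eta_1=s\eta_2$ and $\lambda_1=\lambda_2=0$, then $\Phi_{11}^\sigma=\Phi_{22}^\sigma=\cosh(\sigma\sqrt{\zeta_1\zeta_2})$. With $N$ examples per class and $\rho>0$, we have $\sigma_1=\frac{1+\gamma}{C\sqrt N}$ and $\sigma_2=\frac{|1+\gamma-\gamma C|}{C\sqrt N}$. Thus Theorem 1 recovers their rate $e^{-(\sigma_1-\sigma_2)\sqrt{\zeta_1\zeta_2}}$ and supplies a matching lower bound.

The limit is sensitive to the class sizes.

**Corollary 2 (The Limit under Class Imbalance).** *Assume (D), $\rho>0$ and $W_*\ne0$. If at least two classes have the maximal size $n_{\max}$, then $H_*=W_*Y/\sqrt{n_{\max}}$, $W_*\mathbf 1=0$, and every smaller class has limit prototype zero. If the largest class is unique, then $W_*$ and $H_*$ have rank one.*

### 3.2 The Mini-Batch Case

At each step, draw $b\ge1$ indices uniformly with replacement, independently of the past. Let $M_t$ be the average of $m_{y_j}e_j^\top$ over them. For a fixed ratio $s>0$, SGD is
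$$H_{t+1}=H_t+s\eta(t)(W_tM_t-\lambda_1H_t),\qquad W_{t+1}=W_t+\eta(t)(H_tM_t^\top-\lambda_2W_t).$$
For $Z_t=(H_t/\sqrt s,\,W_t)$ this reads $Z_{t+1}=Z_t(I+\eta(t)B_t)$, where $B_t$ is the batch average of
$$B^{(j)}=\begin{pmatrix}-s\lambda_1I_n&\sqrt s\,e_jm_{y_j}^\top\\ \sqrt s\,m_{y_j}e_j^\top&-\lambda_2I_C\end{pmatrix}.$$
These matrices have operator norm at most $K=\max\{s\lambda_1,\lambda_2\}+\sqrt{s(1+(C-1)\gamma^2)}$. We assume
$$0<\eta(t)<1/K,\qquad\sum_t\eta(t)=\infty,$$
so every update matrix is positive definite.

In this subsection, there are $C\ge3$ classes of equal size $N$, and $0<\gamma<2/(C-2)$. Let $B=\mathbb EB_t$. Denote its largest eigenvalue by $\mu$, the gap to the next distinct eigenvalue by $g$, the top eigenspace by $V$, and the orthogonal projection onto $V$ by $\Pi$.

Let $\mathcal E$ be the set of matrices whose rows lie in $V$. By Appendix B.3, these are the collapsed configurations: $W\mathbf 1=0$, and $H$ is a fixed positive multiple of $WY$. The gradient flow $Z_0e^{\zeta_2(t)B}$ converges in direction to $Z_0\Pi\in\mathcal E$ whenever this matrix is nonzero.

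To remove the deterministic growth, put
$$X_t=\frac{Z_t}{\prod_{i<t}(1+\mu\eta(i))},\qquad\epsilon_t=\frac{\eta(t)}{1+\mu\eta(t)},\qquad\tau(i,t)=\sum_{i\le k<t}\epsilon_k,\qquad v_t=\sum_{i<t}\epsilon_i^2 .$$

**Theorem 3 (The Convergence Threshold for SGD).**

*(i) Suppose $\sum_t\eta(t)^2<\infty$. For almost every initialization, $X_t$ converges almost surely to some $X_\infty\in\mathcal E$ of rank $\min\{p,C-1\}$. Moreover, $\mathbb EX_\infty=Z_0\Pi$ and*
$$\frac{\mathbb E\|X_t-X_\infty\|^2}{\|Z_0\|^2}\le e^{-2g\tau(0,t)}+\frac{K^2}{b}e^{K^2v_\infty/b}\sum_{i\ge0}\epsilon_i^2e^{-2g\tau(i+1,t)}.\tag{6}$$

*(ii) Suppose $\sum_t\eta(t)^2=\infty$. For every $Z_0\ne0$, the probability that $\hat Z_t$ converges to a point of $\mathcal E$ is zero.*

No monotonicity of the steps is required. As $b\to\infty$, bound (6) reduces to the exponential rate of the full-batch dynamics.

To describe the second regime, we use the mild decay condition
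$$\sum_te^{-c/\eta(t)}<\infty\quad\text{for every }c>0.\tag{S}$$
It holds if $\eta(t)=o(1/\log t)$, or if some power of $\eta(t)$ is summable.

On the space of zero-sum row vectors $\xi\in\mathbb R^C$, let $E_c$ be the symmetric operator with quadratic form $\xi_c^2-\|\xi\|^2/C$. With independent Brownian motions $\omega_c$, consider the Itô equation
$$dG_u=G_u\sum_{c=1}^CE_c\,d\omega_c(u),\qquad G_0=I.\tag{7}$$
Its Lyapunov exponents $\ell_k=\lim_uu^{-1}\log\mathrm{sv}_k(G_u)$ depend only on $C$. Finally, let
$$\kappa=\frac Cb\cdot\frac{4s^2\sigma_1^4}{(s\lambda_1-\lambda_2)^2+4s\sigma_1^2}.$$

**Theorem 4 (Exact Exponents of Rank Collapse).** *We have $\ell_1>\ell_2>\dots>\ell_{C-1}$. Assume (S) and $\sum_t\eta(t)^2=\infty$. For almost every initialization, the following hold almost surely.*

*(i) $\operatorname{dist}(\hat Z_t,\mathcal E)\to0$.*

*(ii) For every $k\le\min\{p,C-1\}$,*
$$\lim_{t\to\infty}\frac{\log\mathrm{sv}_k(X_t)}{\sum_{i<t}\eta(i)^2}=\kappa\,\ell_k .$$
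*In particular, every limit point of $\hat Z_t$ has rank one.*

*(iii) If $\mathrm{acc}_i$ is the training accuracy at step $i$, then*
$$\lim_{t\to\infty}\frac{\sum_{i<t}\eta(i)^2\,\mathbb 1\{\mathrm{acc}_i=2/C\}}{\sum_{i<t}\eta(i)^2}=1 .$$

**Remark.** By (i), within-class collapse and self-duality survive the noise. What is lost is the separation between classes. The mean dynamics treat all $C-1$ directions of $V$ equally, so nothing corrects the distortion that sampling causes inside $V$. For $C=3$, the exponents are $(\ell_1,\ell_2)=(0,-1/3)$.

### 3.3 The Constant-Step Case

We now allow any class sizes and any $\gamma>0$ with $\rho\ne0$. If $\gamma=1/(C-1)$, the mean prototype affects neither the features nor the predictions, and we normalize it by assuming $W_0\mathbf 1=0$.

**Theorem 5 (Rank Collapse at a Constant Step).** *Let $\eta(t)\equiv\eta\in(0,1/K)$ and $p\ge2$. There is $\Delta>0$ such that, for every $Z_0\ne0$, almost surely*
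$$\limsup_{t\to\infty}\frac1t\log\frac{\mathrm{sv}_2(Z_t)}{\mathrm{sv}_1(Z_t)}\le-\Delta .$$
*Almost surely, on a set of steps of density one, at most two distinct labels are predicted on the training set.*

## 4 Insights

### 4.1 The Two Schedules Compensate for Each Other

Without weight decay, (D) says that $\int\zeta_1\eta_2=\int\zeta_2\eta_1=\infty$. For $\eta_i(t)=(1+t)^{-d_i}$, this is equivalent to $d_1+d_2\le2$. One layer may therefore have a summable learning rate if the other learns fast enough.

The schedules also need not overlap in time. Without weight decay, alternating gradient descent is exactly (2) with piecewise constant rates satisfying $\eta_1\eta_2=0$. Theorem 1 applies to it at all step sizes.

### 4.2 Batch Size and Weight Decay Do Not Move the Threshold

Take $\eta(t)=\bar\eta\,(1+t)^{-d}$ in Section 3.2, with $p\ge2$. For $1/2<d\le1$, the limit has the same rank as under gradient flow. For $d=1/2$,
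$$\mathrm{sv}_2(Z_t)/\mathrm{sv}_1(Z_t)=t^{-\kappa\bar\eta^2(\ell_1-\ell_2)+o(1)}.$$
For $0<d<1/2$, this ratio is $\exp(-\Theta(t^{1-2d}))$. Batch size and weight decay enter these exponents only through $\kappa>0$, so they can slow the collapse but cannot prevent it.

## 5 Conclusion

We characterized the schedules under which training with the unhinged loss reaches its collapsed limit. The criterion is (D) for gradient flow and square summability for SGD. The SGD results are asymptotic and assume independent batches and a fixed ratio of step sizes. Random reshuffling, momentum, and closed forms for $\ell_k$ when $C\ge4$ are not covered.

## Appendix A. Clarification of the Tools

- **About earlier ideas.** Splitting the flow into eigenspaces follows Zhou et al. (2023). Each resulting $2\times2$ system is a Krein string. In that language, $r$ is a Weyl coefficient, and the integrals in (D) are those of the classical trace formulas (Kac and Krein, 1974). Growth estimates by counting intervals appear in Langer et al. (2024).

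  The SGD recursion is of the type studied by Oja and Karhunen (1985), and the second-moment calculation behind (6) is standard there (Jain et al., 2016). Condition (S) comes from stochastic approximation (Benaïm, 1999). We also use perturbed test functions (Kushner, 1984) and weighted occupation measures (Lamberton and Pagès, 2002). For random Schrödinger operators, Kiselev et al. (1998) prove an analogous square-summability threshold, and Sadel and Virág (2016) obtain diffusion limits of matrix products.

- **About random matrix products.** We use the following results of Furstenberg (1963) and Guivarc'h and Raugi (1985); see Bougerol and Lacroix (1985, Part A, Chapter III). Let $A_1,A_2,\dots$ be i.i.d. invertible matrices with $\mathbb E\log^+\|A_1^{\pm1}\|<\infty$. Let $\Lambda_k$ be the almost sure limit of $t^{-1}\log\mathrm{sv}_k(A_1\cdots A_t)$. Assume *strong irreducibility*: no finite union of nonzero proper subspaces is preserved by all matrices in the support. Then:

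  **(F1)** For every $z\ne0$, $t^{-1}\log\|zA_1\cdots A_t\|\to\Lambda_1$ almost surely. The expectations converge to $\Lambda_1$ uniformly over unit $z$.

  **(F2)** Every stationary probability measure on projective space gives zero mass to every hyperplane.

  **(F3)** If the dimension is at least two and the support contains a positive definite matrix with a simple largest eigenvalue, then $\Lambda_1>\Lambda_2$.

- **About diffusions.** The support of the solution of a Stratonovich equation contains the solutions obtained by replacing the Brownian motions with piecewise linear paths (Stroock and Varadhan, 1972). This inclusion holds for smooth compactly supported coefficients. It extends to linear coefficients by cutting them off outside a ball containing the controlled path.

## Appendix B. Proofs of Theorems and Corollaries

### B.1 Proof of Theorem 1

**The solution.** The matrices $\tilde H=e^{\lambda_1\zeta_1}H$ and $\tilde W=e^{\lambda_2\zeta_2}W$ satisfy $\tilde H'=a_1\tilde WM$ and $\tilde W'=a_2\tilde HM^\top$. Hence $\tilde HQ_0$ and $\tilde WP_0$ are constant. The pair $(h,w)=(\tilde HU_i^\top,\tilde WP_i)$ satisfies
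$$h'=\sigma_ia_1w,\qquad w'=\sigma_ia_2h .$$
Series (3) is the Picard series for the transition matrix of this system, which proves (4). Transition matrices multiply over adjacent intervals, and $\det\Phi^\sigma=1$ because the system is traceless.

**Comparison of singular values.** On any interval, $k!\,J_{(12)^k}\le J_{12}^k$, since the $k!$ non-interlacing arrangements of $k$ ordered pairs are disjoint. For $x\in\{\emptyset,2\}$ and $x'\in\{\emptyset,1\}$, dropping the order constraints between the outer letters and the middle block gives $J_{x(12)^kx'}\le J_{xx'}J_{12}^k/k!$. Therefore, entrywise,
$$\Psi^\sigma\le\Phi^\sigma\le e^{\sigma^2J_{12}}\Psi^\sigma,\qquad\Psi^\sigma=\begin{pmatrix}1+\sigma^2J_{21}&\sigma J_1\\ \sigma J_2&1\end{pmatrix}.\tag{8}$$
The same holds with the roles of $1$ and $2$ exchanged. Since $\Psi^\sigma$ has nonnegative coefficients and degree at most two in $\sigma$, we obtain $\Phi^{\sigma_2}\ge(\theta^2/e)\Phi^{\sigma_1}$ on every interval with $\sigma_1^2\min\{J_{12},J_{21}\}\le1$.

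On a completed interval $(t_k,t_{k+1})$, both diagonal entries of $\Phi^{\sigma_1}$ are at least $2$. Thus
$$\Phi_{ii}^{\sigma_2}\le1+\theta^2(\Phi_{ii}^{\sigma_1}-1)\le\tfrac{1+\theta^2}2\Phi_{ii}^{\sigma_1}.$$
The off-diagonal entries satisfy $\Phi^{\sigma_2}_{ij}\le\theta\Phi^{\sigma_1}_{ij}\le\frac{1+\theta^2}{2}\Phi^{\sigma_1}_{ij}$. On the last, incomplete interval we use $\Phi^{\sigma_2}\le\Phi^{\sigma_1}$. Multiplying these inequalities between nonnegative matrices proves (5).

**Part (i).** Assume (D). For fixed $u$,
$$J_{12}(0,\infty)=J_{12}(0,u)+J_1(0,u)J_2(u,\infty)+J_{12}(u,\infty).$$
If $J_2(u,\infty)<\infty$, this gives $J_{12}(u,\infty)=\infty$. If $J_2(u,\infty)=\infty$, the same conclusion holds unless $a_1=0$ almost everywhere after $u$, which would make $J_{21}(0,\infty)$ finite. By symmetry, $J_{21}(u,\infty)=\infty$ as well. Hence every $t_k$ is finite and $\mathcal N(t)\to\infty$.

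Fix $\sigma>0$. By (3), $\Phi_{11},\Phi_{22}\to\infty$, and all entries are eventually positive. From $\det\Phi=1$,
$$\Big(\frac{\Phi_{12}}{\Phi_{11}}\Big)'=\frac{\sigma a_1}{\Phi_{11}^2},\qquad\Big(\frac{\Phi_{22}}{\Phi_{21}}\Big)'=-\frac{\sigma a_2}{\Phi_{21}^2},\qquad\frac{\Phi_{22}}{\Phi_{21}}-\frac{\Phi_{12}}{\Phi_{11}}=\frac1{\Phi_{11}\Phi_{21}}\to0 .$$
The two ratios therefore converge monotonically, from opposite sides, to some $r_\sigma\in(0,\infty)$. It follows that $|\Phi_{22}-r_\sigma\Phi_{21}|\le1/\Phi_{11}\to0$. Then $\Phi_{21}\to\infty$, so also $|\Phi_{12}-r_\sigma\Phi_{11}|\le1/\Phi_{21}\to0$.

With $W^{(i)}=H_0U_i^\top+r_{\sigma_i}W_0P_i$, formula (4) becomes
$$\tilde H=H_0Q_0+\sum_i\Phi_{11}^{\sigma_i}W^{(i)}U_i+o(1),\qquad\tilde W=W_0P_0+\sum_i\Phi_{22}^{\sigma_i}r_{\sigma_i}^{-1}W^{(i)}+o(1).$$
In each expansion the displayed terms are mutually orthogonal, and $W^{(1)}=W_*$. The diagonal entries of $\Phi^\sigma$ are at least $1$ and increase with $\sigma$. Together with (5), this gives the upper bounds.

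The bounds are attained if $q\ge2$ and $W^{(2)}\ne0$, or if $q=1$ and both $H_0Q_0$ and $W_0P_0$ are nonzero. These conditions, and $W_*\ne0$, hold for almost every initialization.

**Part (ii).** By symmetry, assume $J_{12}(0,\infty)<\infty$. If $a_1=0$ almost everywhere, then $H\equiv H_0$, and the claim follows from $Q_1\ne I$.

Otherwise $J_2(0,\infty)<\infty$. By (8), the nondecreasing functions $\Phi_{21}^\sigma$ and $\Phi_{22}^\sigma\ge1$ have finite limits. So $\tilde W(t)$ converges. For fixed $H_0$, its limit is an invertible affine function of $W_0$. Since $P_1\ne I$, the limit multiplied by $I-P_1$ is nonzero for almost every initialization. ∎

### B.2 Proof of Corollary 2

By (1),
$$n^2M^\top M=(1+\gamma)^2Y^\top Y-\rho\mathbf 1\mathbf 1^\top.$$
The nonzero eigenvalues of $Y^\top Y$ are the class sizes, with the class indicators as eigenvectors. Hence the Rayleigh quotient of $n^2M^\top M$ is at most $(1+\gamma)^2n_{\max}$. Equality holds exactly at the vectors $Y^\top x$, where $x\ne0$ has sum zero and is supported on the largest classes.

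If at least two classes are largest, such $x$ exist, and $MY^\top x$ is a positive multiple of $x$. Then $P_1$ projects onto these $x$ and $U_1=P_1Y/\sqrt{n_{\max}}$, which gives the first claim.

Otherwise, let $n'<n_{\max}$ be the second largest size. The second eigenvalue of $n^2M^\top M$ is at most $(1+\gamma)^2n'$. A nonzero zero-sum combination of the indicators of the two largest classes has a strictly larger Rayleigh quotient. So $\sigma_1$ is simple and $U_1$ has rank one. ∎

### B.3 Preparation for Theorems 3 and 4

From here on, state vectors are rows and matrices act on the right.

The singular value decomposition of $M$ splits $B$ into scalar blocks $-s\lambda_1$ and $-\lambda_2$, and blocks
$$\begin{pmatrix}-s\lambda_1&\sqrt s\,\sigma_i\\ \sqrt s\,\sigma_i&-\lambda_2\end{pmatrix}.$$
The top eigenvalue of such a block exceeds both diagonal entries and increases strictly with $\sigma_i$. Let $(\alpha,\beta)$ be its positive unit eigenvector for $i=1$. Then
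$$4\alpha^2\beta^2=\frac{4s\sigma_1^2}{(s\lambda_1-\lambda_2)^2+4s\sigma_1^2}.$$
By Appendix B.2,
$$V=\{(\alpha\,\xi Y/\sqrt N,\ \beta\xi):\xi\mathbf 1=0\}.$$
We identify $V$ isometrically with the space of zero-sum vectors $\xi$.

On $V$, the off-diagonal part of $B^{(j)}$ has quadratic form $\kappa_0\xi_{y_j}^2$, where $\kappa_0=2\alpha\beta\sqrt s\,C\sigma_1$. Hence $\Pi(B^{(j)}-B)\Pi=\kappa_0E_{y_j}$. Put $\Xi_t=B_t-B$. Since $\sum_cE_c=0$ and $\kappa=\kappa_0^2/(bC)$, every quadratic form $\mathcal Q$ on operators of $V$ satisfies
$$\mathbb E\,\mathcal Q(\Pi\Xi_t\Pi)=\kappa\sum_c\mathcal Q(E_c).\tag{9}$$

With $R=\mu I-B$, the rescaled iteration is
$$X_{t+1}=X_tA_t,\qquad A_t=I-\epsilon_tR+\epsilon_t\Xi_t .$$
Each $I-\epsilon_tR=\mathbb EA_t$ is positive definite. Thus $D_{i,t}=\prod_{i\le k<t}(I-\epsilon_kR)$ is the identity on $V$ and has operator norm at most $e^{-g\tau(i,t)}$ on $V^\perp$.

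Fix $k\le\min\{p,C-1\}$ and a set of $k$ row indices. Let $x_t$ be the wedge product of these rows of $X_t$, so that $x_{t+1}=x_t(\wedge^kA_t)$. Put $\Pi_k=\wedge^k\Pi$ and $z_t=x_t\Pi_k$. Call the sequence $(x_t)$ *aligned* if $x_0\ne0$ and $\|x_t-z_t\|/\|x_t\|\to0$.

**Lemma 6 (Alignment).** *Under (S), for almost every $Z_0$, the sequence $(x_t)$ is almost surely aligned.*

*Proof.* Condition (S) gives $\eta(t)\to0$, so $\epsilon_t\sim\eta(t)$ and $\epsilon_t$ also satisfies (S). Let $u_0=0$, and let $u_{l+1}$ be the first time with $\tau(u_l,u_{l+1})\ge1$. For large $l$, this sum is at most $2$.

For $u_l\le t\le u_{l+1}$, the products $\Gamma_t=A_{u_l}\cdots A_{t-1}$ are bounded uniformly in $l$, and
$$\Gamma_t=I-\sum_{u_l\le i<t}\epsilon_i\Gamma_iR+S_t,\qquad S_t=\sum_{u_l\le i<t}\epsilon_i\Gamma_i\Xi_i .$$
Here $S_t$ is a martingale, and $\sum\epsilon_i^2\le2\max\epsilon_i$ on the window. The maximal Azuma inequality, applied entrywise, gives constants $c_1,c_2>0$ such that for every $\delta>0$,
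$$\mathbb P\Big(\max_{u_l\le t\le u_{l+1}}\|S_t\|>\delta\Big)\le c_1\sum_{u_l\le i<u_{l+1}}e^{-c_2\delta^2/\epsilon_i}.$$
This is summable in $l$. By the Borel–Cantelli lemma and the discrete Gronwall inequality, almost surely
$$\delta_l:=\max_{u_l\le t\le u_{l+1}}\|\wedge^k\Gamma_t-\wedge^kD_{u_l,t}\|\to0 .$$

Fix such a realization, and consider an arbitrary $x_0\ne0$ in $\wedge^k\mathbb R^{n+C}$. Put $f_l=\|z_{u_l}\|$, $f_l'=\|x_{u_l}-z_{u_l}\|$ and $\vartheta=e^{-g}$. Then
$$f_{l+1}\ge f_l-\delta_l(f_l+f'_l),\qquad f'_{l+1}\le\vartheta f'_l+\delta_l(f_l+f'_l).$$
Choose $l_0$ such that $\delta_l\le\delta:=(1-\vartheta)/8$ for $l\ge l_0$. There are two cases.

If $f'_l\le f_l$ for some $l\ge l_0$, then
$$f_{l+1}\ge(1-2\delta)f_l,\qquad\frac{f'_{l+1}}{f_{l+1}}\le\frac{\vartheta f'_l/f_l+2\delta_l}{1-2\delta}<1 .$$
By induction these inequalities hold for all later $l$, so $f'_l/f_l\to0$. Since $\delta_l$ also controls the interior of each window, $(x_t)$ is aligned.

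Otherwise $f_l<f'_l$ for all $l\ge l_0$, and $\|x_{u_l}\|=O((\vartheta+2\delta)^l)$.

The initial vectors with this last decay form a linear subspace. It is proper: by invertibility we can choose $x_0$ with $0\ne x_{u_{l_0}}\in\wedge^kV$, and this vector falls under the first case, where $1-2\delta>\vartheta+2\delta$. So all non-aligned initial vectors are annihilated by one nonzero linear functional. Evaluated on the wedge of $k$ rows, that functional is a nonzero polynomial in $Z_0$, and its zero set is null. Fubini's theorem completes the proof. ∎

**Lemma 7 (The Limiting Diffusion).** *The $E_c$ generate the Lie algebra $\mathfrak{sl}(V)$. For $1\le k\le C-1$, the law of $\wedge^kG_1$ satisfies the hypotheses of (F1) and (F2). Moreover, $\ell_1>\dots>\ell_{C-1}$.*

*Proof.* Write $E_c=\pi_c^\top\pi_c-I/C$, where $\pi_c=(e_c-\mathbf 1/C)^\top$. These operators are traceless on $V$, and nonzero because $C\ge3$. For $c\ne c'$,
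$$[E_c,E_{c'}]=-\tfrac1C(\pi_c^\top\pi_{c'}-\pi_{c'}^\top\pi_c).$$
The $\pi_c$ span $V$, so these commutators span $\mathfrak{so}(V)$. The traceless symmetric operators form an irreducible real $\mathfrak{so}(V)$-module. Hence the generated algebra is $\mathfrak{sl}(V)$, and finite products of the matrices $e^{uE_c}$, $u\in\mathbb R$, exhaust $SL(V)$.

Since $\sum_cE_c^2=(1-2/C)I$, the process $e^{(1-2/C)u/2}G_u$ solves the Stratonovich version of (7). By the support theorem, the support of $G_1$ contains a fixed positive multiple of $SL(V)$. This group is connected and acts irreducibly on $\wedge^kV$, so it acts strongly irreducibly.

Both $G_u$ and $G_u^{-1}$ solve linear equations. Hence $\sup_{u\le T}\|G_u^{\pm1}\|$ has all moments, which gives the integrability hypothesis.

Finally, let $k\le C-2$. A positive definite matrix with distinct eigenvalues has a simple largest eigenvalue on $\wedge^kV$. The two top exponents of $\wedge^kG$ differ by $\ell_k-\ell_{k+1}$, which is positive by (F3). ∎

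Call a smooth function $\phi$ on $\wedge^kV\setminus\{0\}$ *admissible* if, for some constant $\chi$, $\phi(az)=\phi(z)+\chi\log a$ for all $a>0$. Define
$$\mathsf P_u\phi(z)=\mathbb E\,\phi\big(z(\wedge^kG_u)\big),\qquad\mathcal A\phi(z)=\frac12\sum_c\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}\phi\big(z\,(\wedge^k(I+\epsilon E_c))\big).$$
The function $\mathcal A\phi$ is scale invariant and hence bounded. By Itô's formula, $(\mathsf P_h\phi-\phi)/h\to\mathcal A\phi$ as $h\downarrow0$.

Derivatives of $\phi$ of order $m\ge1$ are $O(\|z\|^{-m})$. The moment bounds above therefore allow differentiation under the expectation, so $\psi_T=\int_0^T\mathsf P_u\phi\,du$ is admissible. The semigroup property gives
$$\mathsf P_h\psi_T-\psi_T=\int_T^{T+h}\mathsf P_u\phi\,du-\int_0^h\mathsf P_u\phi\,du.$$
Dividing by $h$ and letting $h\downarrow0$ yields
$$\mathcal A\psi_T=\mathsf P_T\phi-\phi .\tag{10}$$

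**Lemma 8 (Averaging).** *Let $\eta(t)\to0$ and let $\phi$ be admissible. The following holds almost surely on the event that $(x_t)$ is aligned. If $v_\infty<\infty$, then $\phi(z_t)$ has a finite limit. If $v_\infty=\infty$, then*
$$\phi(z_t)=\kappa\sum_{i<t}\epsilon_i^2\,\mathcal A\phi(z_i)+o(v_t),$$
*where the finitely many terms with $z_i=0$ are omitted.*

*Proof.* Since $R\Pi=0$, we have $A_t\Pi=(I+\epsilon_t\Xi_t)\Pi$. Hence $\phi(z_{t+1})-\phi(z_t)=F(\hat x_t,\epsilon_t,\Xi_t)$, where
$$F(x,\epsilon,\Xi)=\phi\big(x\,(\wedge^k(I+\epsilon\Xi))\,\Pi_k\big)-\phi(x\Pi_k).$$
On the compact set $\{\|x\|=1,\ \|x\Pi_k\|\ge1/2\}$, for small $\epsilon$ and bounded $\Xi$, Taylor's theorem gives uniformly
$$F=\epsilon F_1(x,\Xi)+\epsilon^2F_2(x,\Xi)+O(\epsilon^3).$$
Here $F_1$ is linear in $\Xi$, $F_2$ is quadratic in $\Xi$, and both are continuous in $x$. In particular, $\mathbb EF_1(x,\Xi_t)=0$.

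For $x\in\wedge^kV$, the function $F$ depends on $\Xi$ only through $\Pi\Xi\Pi$. So (9) gives $\mathbb EF_2(x,\Xi_t)=\kappa\mathcal A\phi(x)$. By uniform continuity, along an aligned sequence the conditional mean of the increment is
$$\epsilon_t^2\big(\kappa\mathcal A\phi(z_t)+o(1)\big).$$

For $t$ beyond a fixed time, let $d_t$ be the increment minus its conditional mean when $\|z_t\|\ge\|x_t\|/2$, and let $d_t=0$ otherwise. The $d_t$ are martingale differences with a deterministic bound $O(\epsilon_t)$. If $v_\infty<\infty$, their sum converges almost surely. If $v_\infty=\infty$, then $\sum_t\epsilon_t^2/v_{t+1}^2<\infty$, so martingale convergence and Kronecker's lemma give $\sum_{i<t}d_i=o(v_t)$.

On an aligned sequence, the truncation is active only finitely often. Summing the increments proves both claims. ∎

**Lemma 9 (Occupation Measures).** *Let $k=1$, $\eta(t)\to0$ and $v_\infty=\infty$. Define $\nu_t=v_t^{-1}\sum_{i<t}\epsilon_i^2\delta_{[z_i]}$ on the projective space of $V$. Almost surely on the event that $(x_t)$ is aligned, every weak limit point of $(\nu_t)$ gives zero mass to every hyperplane.*

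*Proof.* Let $\phi$ be smooth on projective space, so that $\psi_1$ is bounded. Lemma 8 applied to $\psi_1$, together with (10), gives $\int(\mathsf P_1\phi-\phi)\,d\nu_t\to0$. Taking a countable uniformly dense family of such $\phi$ shows that every limit point is stationary for the law of $G_1$. Now apply Lemma 7 and (F2). ∎

### B.4 Proof of Theorem 3

**Part (i).** We have $\mathbb E\Xi_t^2\preceq(K^2/b)I$ and $0\prec I-\epsilon_tR\preceq I$. Therefore
$$\mathbb E\|X_{t+1}\|^2\le(1+K^2\epsilon_t^2/b)\,\mathbb E\|X_t\|^2,\qquad\sup_t\mathbb E\|X_t\|^2\le e^{K^2v_\infty/b}\|Z_0\|^2 .$$
The martingale $X_t\Pi=Z_0\Pi+\sum_{i<t}\epsilon_iX_i\Xi_i\Pi$ thus converges almost surely and in $L^2$. Its limit $X_\infty$ lies in $\mathcal E$ and has mean $Z_0\Pi$. Unrolling the recursion gives
$$X_t-X_\infty=Z_0D_{0,t}(I-\Pi)+\sum_{i<t}\epsilon_iX_i\Xi_iD_{i+1,t}(I-\Pi)-\sum_{i\ge t}\epsilon_iX_i\Xi_i\Pi .$$
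All summands are orthogonal in $L^2$, and (6) follows.

Square summability implies (S), so Lemma 6 applies. With $k=1$, it shows that $X_t(I-\Pi)\to0$ almost surely, and hence $X_t\to X_\infty$. With $k=\min\{p,C-1\}$, Lemmas 6 and 8 show that $\log\|z_t\|$ has a finite limit. So $k$ rows of $X_\infty$ are linearly independent. The rank cannot be larger, because $\dim V=C-1$.

**Part (ii).** If $\hat Z_t$ converges to a point of $\mathcal E$, then some row $x_t$ satisfies $\hat x_t\to\bar x\in V$. In particular, this row is aligned.

Suppose first that $\eta(t)\to0$. Then $v_\infty=\infty$ and $\nu_t\to\delta_{[\bar x]}$. Since $\dim V\ge2$, this measure charges a hyperplane. By Lemma 9, the event has probability zero.

Otherwise, fix a subsequence along which $\eta(t)$ is bounded away from zero. Almost surely, for every $j$, the batch $(j,\dots,j)$ occurs infinitely often along it. At those steps,
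$$\hat x_{t+1}\wedge\hat x_t\big(I+\eta(t)B^{(j)}\big)=0.$$
Passing to the limit gives $\bar x\wedge\bar xB^{(j)}=0$. Thus $\bar x$ is an eigenvector of every $B^{(j)}$, and hence of every $E_c$. This contradicts Lemma 7. ∎

### B.5 Proof of Theorem 4

The strict ordering of the exponents is in Lemma 7. Part (i) is Lemma 6 with $k=1$.

**Part (ii).** Take $\phi=\log\|\cdot\|$ and an integer $T\ge1$. The function $\psi_T/T$ is admissible and differs from $\phi$ by a bounded function. By (10),
$$\mathcal A(\psi_T/T)(z)=T^{-1}\,\mathbb E\log\|\hat z\,(\wedge^kG_T)\|.$$
By Lemma 7 and (F1), the right side tends to $\ell_1+\dots+\ell_k$ as $T\to\infty$, uniformly in $z$. Apply Lemmas 6 and 8 to $\psi_T/T$, let $t\to\infty$, and then let $T\to\infty$. This gives
$$v_t^{-1}\log\|x_t\|\to\kappa(\ell_1+\dots+\ell_k)\tag{11}$$
for every choice of $k$ rows.

These wedge products are the rows of $\wedge^kX_t$, whose norm is within constant factors of $\mathrm{sv}_1(X_t)\cdots\mathrm{sv}_k(X_t)$. Subtracting the limits for $k$ and $k-1$, and using $v_t\sim\sum_{i<t}\eta(i)^2$, proves (ii).

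**Part (iii).** Let $x_t$ be the first row of $X_t$. If $p\ge2$, its component orthogonal to the top right singular vector has norm at most $\mathrm{sv}_2(X_t)$. By (ii) and (11), this is $o(\|x_t\|)$. Hence
$$\hat Z_t^\top\hat Z_t-\hat x_t^\top\hat x_t\to0,\tag{12}$$
which also holds trivially for $p=1$. Let $\xi(t)$ be the unit zero-sum vector corresponding to $\hat z_t$. By alignment and (12), the normalized logits satisfy
$$W_t^\top H_t/\|Z_t\|^2=\alpha\beta\sqrt{s/N}\;\xi(t)^\top\xi(t)\,Y+o(1).$$

Let $\mathcal F_\delta$ be the closed set of directions of unit vectors $\xi$ for which some $|\xi_c|$, or some $|\xi_c-\xi_{c'}|$ with $c\ne c'$, is at most $\delta$. Fix $\delta>0$, and suppose that $t$ is large and $[\xi(t)]\notin\mathcal F_\delta$. An example of class $c$ then receives the label $\arg\max_{c'}\xi_{c'}$ if $\xi_c>0$, and $\arg\min_{c'}\xi_{c'}$ if $\xi_c<0$. Since $\xi$ has sum zero, its maximum is positive and its minimum is negative. Exactly these two classes are classified correctly, so $\mathrm{acc}_t=2/C$.

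It remains to show that $\limsup_t\nu_t(\mathcal F_\delta)\to0$ as $\delta\downarrow0$. If this failed, compactness would give a limit point of $(\nu_t)$ that charges $\mathcal F_0$. This set is a finite union of hyperplanes, contradicting Lemma 9. ∎

**The values for $C=3$.** By Itô's formula, the drift of $\log\|\xi G_u\|$ is $\frac12-\sum_c\hat\xi_c^4$, where $\hat\xi$ is the current direction. Every zero-sum unit vector in $\mathbb R^3$ has $\sum_c\hat\xi_c^4=\frac12$, so $\ell_1=0$. Also $\det G_u=e^{-u/3}$, so $\ell_2=-1/3$.

### B.6 Proof of Theorem 5

The space $\mathcal S=\mathbb R^n\oplus\operatorname{span}\{m_c^\top\}$ is invariant under every $B^{(j)}$. It is the whole space unless $\gamma=1/(C-1)$, in which case the second summand consists of the zero-sum vectors. In both cases it contains the rows of $Z_0$. The support of $I+\eta B_t$ contains every $A^{(j)}=I+\eta B^{(j)}$.

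**Simple eigenvectors.** On the plane spanned by $(e_j^\top,0)$ and $(0,m_{y_j}^\top)$, the matrix $B^{(j)}$ has one eigenvalue strictly above both $-s\lambda_1$ and $-\lambda_2$, and one strictly below both. On the orthogonal complement, its eigenvalues belong to $\{-s\lambda_1,-\lambda_2\}$. So its two extreme eigenvalues are simple.

The corresponding eigenvectors $f_j^\pm$ have nonzero components along both spanning vectors, and together they span $\mathcal S$. For $j\ne j'$ and any choice of signs, $\langle f_j^\pm,f_{j'}^\pm\rangle$ is a nonzero multiple of $\langle m_{y_j},m_{y_{j'}}\rangle$. This is nonzero by (1).

**Strong irreducibility.** A subspace invariant under a symmetric matrix either contains a given simple eigenvector or is orthogonal to it. By the non-orthogonality just shown, a subspace of $\mathcal S$ invariant under all $A^{(j)}$ contains all the $f_j^\pm$ or is orthogonal to all of them. It is therefore $\mathcal S$ or zero.

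Now suppose that every $A^{(j)}$ preserves a finite union of subspaces. Then it permutes the maximal members, so some power of it preserves each of them. A positive definite matrix is a polynomial in any of its positive powers, so $A^{(j)}$ itself preserves each maximal member. Thus the action on $\mathcal S$ is strongly irreducible.

**Conclusion.** By (F3), the exponents on $\mathcal S$ satisfy $\Delta:=\Lambda_1-\Lambda_2>0$. By (F1), any nonzero row $x_t$ of $Z_t$ has $t^{-1}\log\|x_t\|\to\Lambda_1$. On the other hand, $\mathrm{sv}_2(Z_t)$ is at most $\|Z_0\|$ times the second singular value of the product on $\mathcal S$. This proves the first claim, and it gives (12) as before.

Write $\hat x_t=(h,w)$. By (12), the normalized logit matrix is $\sqrt s\,w^\top h+o(1)$. Outside any fixed neighborhood of the hyperplanes $\{h_j=0\}$ and $\{w_c=w_{c'}\}$ of $\mathcal S$, and for large $t$, only the labels $\arg\max_cw_c$ and $\arg\min_cw_c$ are predicted.

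Let $\mathsf P$ be the transition operator of the Markov chain $[x_t]$. For continuous $\phi$, the differences $\phi([x_{t+1}])-\mathsf P\phi([x_t])$ are bounded martingale differences, so their averages tend to zero. Hence, almost surely, every limit point of $t^{-1}\sum_{i<t}\delta_{[x_i]}$ is stationary. By (F2), it charges no hyperplane. The compactness argument at the end of the proof of Theorem 4(iii) gives the second claim. ∎
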